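\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand \E {\mathbb{E}}
\renewcommand \Pr {\mathbb{P}}
\newcommand \CS {\mathcal{S}}
\newcommand \CA {\mathcal{A}}
\newcommand \CT {\mathcal{T}}
\newcommand \MDPs {\mathcal{M}}
\newcommand \Pols {\mathcal{P}}
\newcommand \Drift {\mathsf{D}}
\newcommand \Vmem {V^{\mathrm{mem}}_\xi}
\newcommand \Vopt {V^{*}_\xi}
\newcommand \defn {\triangleq}

\title{How tight can efficient lower bounds be in Bayesian reinforcement learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How tight can efficient lower bounds be?}
\institute{}

\begin{document}
\mainmatter
\maketitle

\begin{abstract}
Multi-MDP backwards induction (MMBI) finds a memoryless policy, and hence a lower bound on the Bayes-optimal utility, by treating the current state as uninformative about the unknown MDP. Suppose that, under every memoryless policy, conditioning on the current state moves a finite belief by at most $\epsilon$ in $L^1$. Then MMBI loses $O(\min\{H,\epsilon H^2\})$ against the best memoryless policy, where $H$ is the effective horizon. We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for finding memoryless policies improves this guarantee by more than a constant factor. When the movement is measured in $L^p$, the best such guarantee has order $\min\{H,\epsilon H^{1+\max\{1/p,1/2\}}\}$ for finite $p$ and $\epsilon H$ for $p=\infty$, and MMBI attains it only for $p=1$. We also determine what memory can buy in the $L^1$ case. For $k\le H$, a $k$-order Markov policy with loss $O(\min\{H,\epsilon H^2/k\})$ can be found in time $N^{O(k)}$ on inputs of size $N$. Under Gap-ETH, any lower bound on the Bayes-optimal utility that is this tight, with a small enough constant, requires time $N^{\Omega(k)}$.
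\end{abstract}

\section{Setting}
\label{sec:setting}

An agent acts in an unknown Markov decision process (MDP) $\mu$ from a finite set $\MDPs$. All members of $\MDPs$ have the same finite state space $\CS$, finite action space $\CA$ and initial state $s_0$. The MDP $\mu$ has transition kernel $\CT_\mu(\cdot\mid s,a)$ and mean rewards $r_\mu(s,a)\in[0,1]$. It is drawn once from a belief $\xi$ with full support. The discount factor is $\gamma=1-1/H$, for an integer $H\geq2$, and the utility of a policy $\pi$ is
\[
V_\mu^\pi\defn\E_{\mu,\pi}\sum_{t\geq0}\gamma^t r_\mu(s_t,a_t),
\qquad
V_\xi^\pi\defn\sum_{\mu}\xi(\mu)V^\pi_\mu\in[0,H].
\]
Policies may be randomised, and may depend on the time and on past states and actions. Those in $\Pols_k$ use only the time, the last $k$ states and the last $k-1$ actions. The members of $\Pols_1$ are called \emph{memoryless}. The \emph{expected MDP} $\hat\mu$ has kernel $\hat\CT\defn\E_\xi\CT_\mu$ and rewards $\hat r\defn\E_\xi r_\mu$.

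\subsection{Memoryless policies and the drift of the belief}

Write $\Vopt\defn\sup_\pi V^\pi_\xi$ for the Bayes-optimal utility and $\Vmem\defn\sup_{\pi\in\Pols_1}V_\xi^\pi$ for the memoryless optimum. The \emph{loss} of $\pi$ is $\Vmem-V^\pi_\xi$. A number $v$ is a \emph{lower bound with slack} $\Delta$ if
\[
\Vmem-\Delta\leq v\leq\Vopt .
\]
The utility of a policy with loss at most $\Delta$ is such a number, but the definition does not require $v$ to come from a policy.

The MMBI algorithm of Dimitrakakis~\cite{dim} replaces the posterior given the current state by the initial belief. The next definition measures the error of this replacement.

\begin{definition}[Drift]
For $\pi\in\Pols_1$ and a state $s$ with $\Pr_{\xi,\pi}(s_t=s)>0$, let
\[
w^\pi_{t,s}(\mu)\defn\frac{\xi(\mu\mid s_t=s,\pi)}{\xi(\mu)}
=\frac{\Pr_{\mu,\pi}(s_t=s)}{\Pr_{\xi,\pi}(s_t=s)} .
\]
For $p\in[1,\infty]$, the drift of $\xi$ is $\Drift_p\defn\sup_{\pi,t,s}\|w^\pi_{t,s}-1\|_{L^p(\xi)}$.
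\end{definition}

The drift is nondecreasing in $p$. Here $\Drift_1$ is the largest $L^1$ distance between the state posterior and the prior, and $\Drift_2^2$ is the largest $\chi^2$ divergence.

Throughout, $p$ is a fixed rational or $\infty$, and $\epsilon\in(0,1]$ is rational. An \emph{instance} lists $\xi$ and the tables of all the MDPs as rationals, together with $\epsilon$ and $H$. Its size $N$ counts $H$ and $\lceil1/\epsilon\rceil$ in unary. The condition $\Drift_p\leq\epsilon$ is a promise, which algorithms need not verify. A memoryless policy is output as a finite list of rational decision rules, the last of which is repeated forever. Its utility can then be computed exactly in polynomial time.

\subsection{Related work and main contribution}

Theorem~1 of~\cite{dim} bounds the gap between MMBI and the Bayes-optimal policy by $\epsilon H^2$, when posteriors given whole histories stay within $\epsilon$ of the prior. The remark after it compares MMBI with the best memoryless policy under a weaker hypothesis, which is $\Drift_1\leq\epsilon$. We ask how far this second guarantee can be improved. It pays for the drift afresh at every step, and it becomes empty once $\epsilon\geq1/H$.

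There are reasons to hope for more. MMBI is the weight-select-update heuristic for multi-model MDPs~\cite{steimle}. Su and Petrik~\cite{su} improve on it by reweighting the MDPs according to the state distribution of the current policy. For state aggregation with a bounded error in the action values, Russo~\cite{russo} shows that on-policy weighting with incremental updates saves a full factor of $H$ over approximate policy iteration.

On the negative side, exact optimisation in multi-model MDPs is NP-hard~\cite{buchholz,steimle}, and there are inapproximability results for general partially observable MDPs~\cite{lusena}. These results make no promise about the drift. Chen et al.~\cite{chen} give nearly matching time bounds in the opposite regime, where transitions are informative about the MDP. We know of no earlier computational lower bound for beliefs with small drift. The closest result in spirit is due to Rohatgi et al.~\cite{rohatgi}. They show that some amplification of errors with the horizon is computationally necessary in misspecified sequence modelling, and that for binary tokens an improper algorithm can divide the amplification by any constant.

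Our first contribution is the optimal polynomial-time loss for every $p$, up to absolute constants. Define
\begin{equation}
\label{eq:phi}
\Phi_p\defn H\min\{1,\epsilon H^{\alpha_p}\},
\qquad
\alpha_p\defn\max\{1/p,1/2\}\ \ (p<\infty),\qquad\alpha_\infty\defn0 .
\end{equation}
When $\Drift_p\leq\epsilon$, a memoryless policy with loss $16\Phi_p$ can be found in polynomial time (Theorem~\ref{the:expected}). Guaranteeing loss $c\Phi_p$ is NP-hard for an absolute constant $c>0$, and this is so for every fixed $H$ and $\epsilon$ (Theorem~\ref{the:memoryless}). The worst-case loss of MMBI has order $\Phi_1$ for all $p$ (Theorem~\ref{the:block} and Proposition~\ref{pro:mmbi}). Table~\ref{tab:rates} summarises these results.

\begin{table}
\centering
\begin{tabular}{c|c|c|c}
Norm & Optimal loss & Attained by & Loss of MMBI\\
\hline
$p=1$ & $\epsilon H^2$ & MMBI, expected MDP & $\epsilon H^2$\\
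$1<p\leq2$ & $\epsilon H^{1+1/p}$ & expected MDP & $\epsilon H^2$\\
$2\leq p<\infty$ & $\epsilon H^{3/2}$ & expected MDP & $\epsilon H^2$\\
$p=\infty$ & $\epsilon H$ & any one kernel, mean rewards & $\epsilon H^2$
\end{tabular}
\medskip
\caption{Order of the worst-case loss when $\Drift_p\leq\epsilon$, with all entries capped at $H$. Optimality is among polynomial-time algorithms that return memoryless policies, and assumes $\mathrm P\neq\mathrm{NP}$.}
\label{tab:rates}
\end{table}

Our second contribution concerns lower bounds of any form. For $p=1$, a block version of MMBI has slack $3\epsilon H^2/k$ and takes time $N^{O(k)}$ (Theorem~\ref{the:block}). Under Gap-ETH this trade-off is optimal. Under $\mathrm P\neq\mathrm{NP}$ alone, no polynomial-time lower bound improves the exponent of $H$ in Table~\ref{tab:rates} when $p\leq2$ (Theorem~\ref{the:any}).

The algorithms are analysed with known tools: the performance difference argument~\cite{kakade}, as used in policy search by dynamic programming~\cite{bagnell}, and the total variance argument~\cite{azar,lattimore}. The main difficulty lies in the reductions. The agent must face a hard problem again and again, in one fixed MDP, and yet no memoryless policy may reach any state, at any time, that reveals much about that MDP. Lemma~\ref{lem:ticket} achieves this with pairwise independent hashing~\cite{carter}.

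\section{Backwards induction and the expected MDP}
\label{sec:upper}

Algorithm~\ref{alg:block} plans in blocks of $k$ steps. It resets the belief to $\xi$ at the start of each block, and plans exactly within the block. For $k=1$ it is MMBI. After time $T$, the policy plays an arbitrary fixed action.

\begin{algorithm}
\begin{algorithmic}[1]
\Procedure{BlockMMBI}{$\MDPs,\xi,\gamma,\epsilon,k$}
\State Let $T$ be the least positive multiple of $k$ with $\gamma^T\leq\epsilon$. Set $V_{\mu,T}\equiv0$.
\For{$t=T-k,T-2k,\ldots,0$ and $s\in\CS$}
\State For a history-dependent $k$-step policy $\sigma$ started at $s$, write
\Statex \hspace{4em}$G_{\mu,t}^\sigma(s)=\E_{\mu,\sigma}\big[\sum_{i<k}\gamma^ir_\mu(s_{t+i},a_{t+i})+\gamma^kV_{\mu,t+k}(s_{t+k})\mid s_t=s\big]$.
\State Choose $\sigma_{t,s}$ to maximise $\sum_\mu\xi(\mu)G^\sigma_{\mu,t}(s)$. \label{step:choose}
\State Set $V_{\mu,t}(s)=G^{\sigma_{t,s}}_{\mu,t}(s)$ for every $\mu\in\MDPs$.
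\EndFor
\State \Return the policy $(\sigma_{t,s})$ and the number $v=\sum_\mu\xi(\mu)V_{\mu,0}(s_0)$.
\EndProcedure
\end{algorithmic}
\caption{Backwards induction in blocks of $k$ steps.}
\label{alg:block}
\end{algorithm}

\begin{theorem}
\label{the:block}
Let $\Drift_1\leq\epsilon$ and $1\leq k\leq H$. Algorithm~\ref{alg:block} runs in time $N^{O(k)}$. It returns a policy in $\Pols_k$ whose utility is at least $v$, and $v\geq\Vmem-3\epsilon H^2/k$.
\end{theorem}
\begin{proof}
Step~\ref{step:choose} is a dynamic program on a tree with $(|\CS||\CA|)^k$ leaves, and $T$ is polynomial in $N$. The policy looks back only to the start of the current block, and $v$ is its utility over the first $T$ steps.

Fix $\pi\in\Pols_1$. Let $A_{\mu,t}(s)\defn G^\pi_{\mu,t}(s)-V_{\mu,t}(s)\in[-H,H]$, where $G^\pi_{\mu,t}$ uses the decision rules of $\pi$ at times $t,\ldots,t+k-1$. Step~\ref{step:choose} gives $\E_\xi A_{\mu,t}(s)\leq0$. Hence
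\[
\E_{\xi,\pi}[A_{\mu,t}(s_t)\mid s_t=s]\leq\E_\xi\big[(w^\pi_{t,s}(\mu)-1)A_{\mu,t}(s)\big]\leq\epsilon H .
\]
Telescoping over $t=0,k,\ldots,T-k$,
\[
V_\xi^\pi-v\leq\gamma^TH+\sum_t\gamma^t\,\E_{\xi,\pi}A_{\mu,t}(s_t)\leq\epsilon H+\frac{\epsilon H}{1-\gamma^k}.
\]
Finally, $1-\gamma^k\geq1-e^{-k/H}\geq k/(2H)$ and $H\leq H^2/k$. \qed
\end{proof}

For $p>1$ a smaller loss is possible, and planning in a single MDP is enough to obtain it.

\begin{theorem}
\label{the:expected}
Let $\Drift_p\leq\epsilon$. If $p<\infty$, an optimal stationary policy for $\hat\mu$ has loss at most $16\Phi_p$. If $p=\infty$, then for any $\mu_0\in\MDPs$, an optimal stationary policy for the MDP $\mu^\circ$ with kernel $\CT_{\mu_0}$ and rewards $\hat r$ has loss at most $4\Phi_\infty$.
\end{theorem}
\begin{proof}
Fix $\pi\in\Pols_1$, and write $w_{t,s}$ for $w^\pi_{t,s}$, with $w_{t,s}\equiv1$ if $s$ is unreachable at time $t$. Define
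\[
P_t(\cdot\mid s,a)\defn\E_\xi[w_{t,s}(\mu)\CT_\mu(\cdot\mid s,a)],\qquad
\tilde r_t(s,a)\defn\E_\xi[w_{t,s}(\mu)r_\mu(s,a)].
\]
Then $|\tilde r_t-\hat r|\leq\epsilon$. Given $s_t$, the action $a_t$ is independent of $\mu$. By induction on $t$, the pair $(s_t,a_t)$ therefore has the same law under $\xi$ as in the time-varying MDP $(P_t,\tilde r_t)$. Let $W_t(s)\in[0,H]$ be the value of $\pi$ in that MDP, discounted from time $t$. Then $W_0(s_0)=V_\xi^\pi$.

If $p=\infty$, we have
\[
V^\pi_\xi-V^\pi_{\mu^\circ}=\sum_t\gamma^t\,\E_{\xi,\pi}\big[\tilde r_t(s_t,a_t)-w_{t,s_t}(\mu_0)\hat r(s_t,a_t)\big].
\]
This is at most $2\epsilon H$ in absolute value for every $\pi\in\Pols_1$, which proves the second claim.

For finite $p$ we may take $p\leq2$, since $\Drift_2\leq\Drift_p$ otherwise. Let $q\in[2,\infty]$ be the conjugate exponent and $\eta\defn\epsilon H^{1/p}$. If $\eta>1/4$, the trivial bound $H$ on the loss suffices, so assume $\eta\leq1/4$. Write $\hat\E$ for expectation under $\pi$ in $\hat\mu$. As functions of $(s,a)$, put
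\[
m_t\defn\hat\CT W_{t+1},\qquad
\nu_t\defn\hat\CT W_{t+1}^2-m_t^2,\qquad
e_t\defn\tilde r_t-\hat r+\gamma(P_t-\hat\CT)W_{t+1}.
\]
Set $\Delta\defn\sum_t\gamma^t\hat\E|e_t|$ and $\Lambda\defn\sum_t\gamma^t\hat\E\nu_t$, both of which are finite. The value $W_t(s)$ is the average, over $a\sim\pi_t(\cdot\mid s)$, of
\[
Q_t\defn\tilde r_t+\gamma P_tW_{t+1}=\hat r+\gamma m_t+e_t\in[0,H].
\]
Unrolling this identity gives $|V_\xi^\pi-V^\pi_{\hat\mu}|\leq\Delta$.

We first bound $\Delta$ in terms of $\Lambda$. The quantity $\CT_\mu W_{t+1}-m_t$ is bounded by $H$, and its second moment under $\xi$ is at most $\nu_t$. By H\"older's inequality,
\[
|(P_t-\hat\CT)W_{t+1}|=\big|\E_\xi[(w_{t,s}-1)(\CT_\mu W_{t+1}-m_t)]\big|\leq\epsilon H^{1-2/q}\nu_t^{1/q}.
\]
Jensen's inequality with the probability weights $\gamma^t/H$ then gives
\begin{equation}
\label{eq:delta}
\Delta\leq\epsilon H+\eta H(\Lambda/H^2)^{1/q}.
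\end{equation}

Next we bound $\Lambda$ in terms of $\Delta$. We have $Q_t^2-m_t^2\leq2H(1+|e_t|)$ and $\hat\E W_t(s_t)^2\leq\hat\E Q_t^2$. Thus
\[
\hat\E\nu_t\leq\hat\E W_{t+1}(s_{t+1})^2-\hat\E W_t(s_t)^2+2H(1+\hat\E|e_t|).
\]
For any sequence $x_t\in[0,H^2]$, summation by parts gives $\sum_t\gamma^t(x_{t+1}-x_t)\leq H^2$. Hence $\Lambda\leq3H^2+2H\Delta$. Substituting in~\eqref{eq:delta},
\[
\Delta\leq\epsilon H+\eta H(3+2\Delta/H)\leq4\eta H+\Delta/2 .
\]
So $|V^\pi_\xi-V^\pi_{\hat\mu}|\leq8\eta H$ for every $\pi\in\Pols_1$, and the first claim follows. \qed
\end{proof}

MMBI does not benefit from the stronger norms, even with only two MDPs.

\begin{proposition}
\label{pro:mmbi}
For all $H\geq2$ and $\epsilon\in(0,1]$, there is a belief on two MDPs with six states and $\Drift_\infty\leq\epsilon$ for which MMBI, run with any horizon $T\geq2$, has loss at least $\Phi_1/144$.
\end{proposition}
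\begin{proof}
The MDPs $i=1,2$ are equally likely. The state $s_0$ pays nothing, and leads to $J$ or $x_1$ with equal probability. The states $J,y_1,y_2$ are absorbing. State $J$ pays $1$, and $y_j$ pays $\mathbf 1\{i\neq j\}$. Each of $x_1,x_2$ has two actions. At $x_j$, \emph{stop} pays $\mathbf 1\{i\neq j\}$ and leads to $y_j$. The action \emph{go} pays $1/2-\tau$, where $\tau\defn\min\{1,\epsilon H\}/36$. It leads to $J$ with probability $\epsilon\mathbf 1\{i=j\}$, and otherwise to $x_{3-j}$.

Fix a memoryless policy and a time $t\geq1$. Along the path $x_1,x_2,x_1,\ldots$, the first MDP has had either as many chances to jump to $J$ as the second, or one more. So at each $x_j$ and $y_j$, the probability under the first MDP is between $1-\epsilon$ and $1$ times that under the second. These four states have total probability at most $1/2$. Hence the two probabilities of $J$ are at least $1/2$ and differ by at most $\epsilon/2$. This gives $\Drift_\infty\leq\epsilon$.

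Let $G_n\defn\sum_{t<n}\gamma^t$. We show by induction that MMBI always stops, so that with $n$ steps left $x_j$ has value $\mathbf 1\{i\neq j\}G_n$ in MDP $i$. Stopping has average value $G_n/2$. Going from $x_j$ has continuation value $G_{n-1}$ in MDP $j$, whether or not the jump occurs, and $0$ in the other MDP. Its average value is thus $1/2-\tau+\gamma G_{n-1}/2=G_n/2-\tau$, which is smaller. Therefore MMBI has utility $H/2$ from $x_1$.

The policy that always goes has reached $J$ within $t$ steps of $x_1$ with probability at least $1-(1-\epsilon)^{\lfloor t/2\rfloor}$. Since $\gamma^2\geq1/4$ and $1-\gamma^2\leq2/H$,
\[
\sum_{t\geq0}\gamma^t\big(1-(1-\epsilon)^{\lfloor t/2\rfloor}\big)
=\frac{H\gamma^2\epsilon}{1-\gamma^2+\gamma^2\epsilon}\geq\frac{\epsilon H^2}{8+\epsilon H}\geq\frac{\Phi_1}9 .
\]
Its utility from $x_1$ thus exceeds $H/2$ by at least $\Phi_1/18-\tau H=\Phi_1/36$. Starting from $s_0$ multiplies this gap by $\gamma/2\geq1/4$. \qed
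\end{proof}

\section{Computational complexity}
\label{sec:lower}

We use two consequences of the PCP theorem~\cite{arora,hastad}. There is a rational constant $g\in(0,1)$ for which both of the following problems are NP-hard.
\begin{itemize}
\item Given a graph, estimate to within $\pm g$ the largest fraction $\chi$ of its edges that can be cut.
\item Given a 3-CNF formula, decide whether it is satisfiable or \emph{$g$-far}, meaning that every assignment violates at least a fraction $g$ of the clauses.
\end{itemize}
The gap exponential time hypothesis (Gap-ETH)~\cite{dinur,manurangsi} states that, for some $g,c_0>0$, no algorithm solves the second problem in time $O(2^{c_0n_v})$ on formulas with $n_v$ variables and $O(n_v)$ clauses. Whenever we assume it, we take $g$ small enough for all three statements.

\subsection{Simulating a fresh MDP in every round}

Small drift is easy to arrange if the unknown is redrawn every few steps, because evidence about it cannot accumulate. We first describe such a process, and then simulate it by a belief over fixed MDPs.

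A \emph{round model} has a finite set $Z$ of \emph{hubs}, an initial hub $z_0$, and a set $\Theta$ of \emph{types} whose size is a power of two. Every round lasts $\ell$ steps. It starts at a hub, where the action has no effect, passes through $\ell-1$ \emph{inner states}, and moves to the next hub. Each inner state records the hub at which the round began and the position within the round. Transitions may depend on a hidden type $\theta$, which is drawn uniformly and independently for each round. Every step of a round that began at $z$ pays a known reward $r(z)\in[0,1]$.

A \emph{round rule} $\sigma$ assigns a distribution over actions to each inner state. Under $\sigma$ and $\theta$, let $K^\sigma_\theta(z,\cdot)$ be the law of the hub that follows $z$. Let $d^\sigma_\theta(x)$ be the probability that a round begun at the hub of $x$ visits the inner state $x$. Let $U$ be the supremum of the utility over all sequences of round rules. We call the model \emph{$(p,\epsilon)$-quiet} if, for all $\sigma$ and $x$ with $\E_\theta d^\sigma_\theta(x)>0$, the ratio $R_\theta\defn d^\sigma_\theta(x)/\E_{\theta'} d^\sigma_{\theta'}(x)$ satisfies
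\begin{equation}
\label{eq:quiet}
\max_\theta R_\theta\leq2,\qquad\big(\E_\theta|R_\theta-1|^p\big)^{1/p}\leq\epsilon/4 .
\end{equation}

The \emph{lift} of a round model has two parameters: a power of two $m\geq|\Theta|$, and $\lambda\in(0,1)$. Let $\mathbb F$ be the field with $m$ elements, and fix a map $\iota:\mathbb F\to\Theta$ whose fibres have equal size. The belief $\xi$ is uniform on $m^2$ MDPs, indexed by $\mu=(\mu_1,\mu_2)\in\mathbb F^2$. Put
\[
f_\mu(j)\defn\iota(\mu_1j+\mu_2),\qquad j\in\mathbb F .
\]
Under $\xi$, the types $f_\mu(j)$ are uniform and pairwise independent.

On leaving a hub, the MDP $\mu$ draws a uniform \emph{ticket} $j\in\mathbb F$ and plays one round with type $f_\mu(j)$. The ticket is visible during the round, so that the inner states become pairs $(x,j)$. It is discarded at the next hub. With probability $\lambda$, that hub is replaced by a uniformly random one. We call this a \emph{restart}. Each $\mu$ is an ordinary time-homogeneous MDP.

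\begin{lemma}
\label{lem:ticket}
Fix $p<\infty$, and let $\epsilon,\delta\in(0,1]$. There are $m$ and $1/\lambda$, polynomial in $|Z|,|\Theta|,H,1/\epsilon,1/\delta$, such that the lift of a $(p,\epsilon)$-quiet round model satisfies
\[
\Drift_p\leq\epsilon,\qquad|\Vmem-U|\leq\delta .
\]
Moreover, removing the restarts changes the utility of any policy, with or without memory, by at most $\delta/2$.
\end{lemma}
\begin{proof}
Take $\lambda\defn\delta/(2H^2)$. Let $m$ be the least power of two such that $m\geq|\Theta|$ and
\[
\beta\defn\frac{|Z|}{\lambda\sqrt m}\leq\min\left\{\frac\delta{2H},\Big(\frac{\epsilon\lambda}{16|Z|}\Big)^{\lceil p\rceil}\right\}.
\]
A restart has occurred by time $t$ with probability at most $\lambda t$. Since $\sum_t\gamma^t\lambda t\leq\lambda H^2$, coupling proves the last claim.

Fix $\pi\in\Pols_1$. In round $n$ with ticket $j$, it follows some round rule $\sigma_{n,j}$, which does not depend on $\mu$. Define
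\[
K_{\mu,n}\defn\frac1m\sum_{j}K^{\sigma_{n,j}}_{f_\mu(j)},\qquad\bar K_n\defn\E_\xi K_{\mu,n}.
\]
In the MDP $\mu$, the hubs form a Markov chain that moves by $K_{\mu,n}$ unless there is a restart. Let $q_{\mu,n}$ be its law in round $n$. Let $\bar q_n$ be the corresponding law with $\bar K_n$ in place of $K_{\mu,n}$. Then
\[
q_{\mu,n+1}-\bar q_{n+1}=(1-\lambda)\big[(q_{\mu,n}-\bar q_n)K_{\mu,n}+\bar q_n(K_{\mu,n}-\bar K_n)\big].
\]
Each entry of $K_{\mu,n}$ is an average of $m$ pairwise independent variables in $[0,1]$, so its standard deviation is at most $m^{-1/2}$. Stochastic matrices do not increase the $\ell_1$ norm, and $\bar q_n$ is not random. By induction,
\begin{equation}
\label{eq:hubs}
\E_\xi\|q_{\mu,n}-\bar q_n\|_1\leq\beta\qquad\text{for all }n .
\end{equation}

We now bound the drift. Consider a reachable state in round $n$, with hub $z$, and let $\zeta(\mu)\defn q_{\mu,n}(z)/\bar q_n(z)-1$. If $n=0$ then $\zeta=0$. Otherwise the restarts ensure $\bar q_n(z)\geq\lambda/|Z|$. Since $|q_{\mu,n}(z)-\bar q_n(z)|\leq1$, inequality~\eqref{eq:hubs} gives
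\[
\|\zeta\|_p\leq\frac{|Z|}{\lambda}\beta^{1/p}\leq\frac{\epsilon}{16},
\]
where norms are taken in $L^p(\xi)$. The probability of the inner state $(x,j)$ under $\mu$ is $q_{\mu,n}(z)\,m^{-1}d^{\sigma_{n,j}}_{f_\mu(j)}(x)$. As a function of $\mu$, this is proportional to $Y\defn(1+\zeta)R$, where $R\defn R_{f_\mu(j)}$ is the ratio in~\eqref{eq:quiet}. For the hub itself, the same holds with $R\equiv1$. The type $f_\mu(j)$ is uniform, so $\E_\xi R=1$, and~\eqref{eq:quiet} yields
\[
\|Y-1\|_p\leq\epsilon/4+\epsilon/8,\qquad|\E_\xi Y-1|\leq\epsilon/8 .
\]
The posterior density is $Y/\E_\xi Y$. Its distance from $1$ is at most $(\epsilon/2)/(7/8)\leq\epsilon$.

It remains to compare utilities. By~\eqref{eq:hubs}, replacing $q_{\mu,n}$ by $\bar q_n$ changes the utility of $\pi$ by at most $H\beta\leq\delta/2$. Removing the restarts changes it by at most another $\delta/2$. What is left is the utility, in the round model, of playing $\sigma_{n,j}$ in round $n$ with $j$ drawn independently at random. This is at most $U$. Conversely, any sequence of round rules can be played in the lift by ignoring the tickets. \qed
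\end{proof}

\subsection{Hardness for memoryless policies}

In the next construction, the policy pushes a random walk, and the strongest available push is proportional to a maximum cut. For $p\leq2$ the walk takes one rare, decisive step. For $p>2$ it takes many small steps, which is the source of the exponent $3/2$.

\begin{theorem}
\label{the:memoryless}
There is an absolute constant $c>0$ with the following property. For every fixed $p\in[1,\infty]$, $H\geq2$ and $\epsilon\in(0,1]$, it is NP-hard to estimate $\Vmem$ to within $c\Phi_p$ on instances with two actions and $\Drift_p\leq\epsilon$. Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a memoryless policy with loss at most $c\Phi_p$ on all such instances.
\end{theorem}
\begin{proof}
Take a graph with edge set $E$ and no isolated vertices, and orient its edges. Let $\varsigma(e,u)$ be $1$ if $u$ is the head of $e$, and $-1$ if it is the tail. For a vector $\phi$ indexed by the vertices, put $\phi_e\defn(\phi_{\mathrm{head}(e)}-\phi_{\mathrm{tail}(e)})/2$. We use the bilinear form of the cut problem, as in Alon and Naor~\cite{alon}:
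\begin{equation}
\label{eq:cut}
\max\Big\{\frac1{|E|}\sum_{e}\phi_e\psi_e\;\Big|\;\phi_u,\psi_e\in[-1,1]\Big\}=\chi .
\end{equation}
Indeed, maximising over $\psi$ leaves $|E|^{-1}\sum_e|\phi_e|$. This is convex in $\phi$, and at a sign vector it is the fraction of edges cut.

\emph{A two-step test.} The test has a strength $\kappa\in(0,1]$ and a hidden value $h\in\{-1,0,1\}$. The agent is first shown a vertex $u$, drawn in proportion to its degree, and plays $a\in\{\pm1\}$. It is then shown a uniformly random edge $e$ at $u$, and a sign $b$ drawn with probability $(1+\kappa bh\,\varsigma(e,u)a)/2$. The vertex is no longer shown. The agent plays $a'\in\{\pm1\}$, and the \emph{score} is $hba'$.

Consider a memoryless rule. Let $\phi_u$ be its mean action at $u$, and let $\psi_e$ be the average of its mean actions at $(e,1)$ and $(e,-1)$. Then
\begin{equation}
\label{eq:test}
\Pr(e,b\mid h)=\frac{1+\kappa bh\phi_e}{2|E|}.
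\end{equation}
If $h$ is symmetric with $\Pr(h\neq0)=\rho$, the mean score is $\rho\kappa|E|^{-1}\sum_e\phi_e\psi_e$. By~\eqref{eq:cut}, its maximum is $\rho\kappa\chi$.

\emph{The case $p=\infty$.} Take two equally likely MDPs, $h=\pm1$, and let $\kappa=\epsilon$. After the initial state, each MDP repeats the test forever. It pays $(1+hba')/2$ at the second step of each test, and nothing elsewhere. The vertices have the same law in both MDPs, so~\eqref{eq:test} gives $\Drift_\infty\leq\epsilon$. Also
\[
\Vmem=\frac{\gamma^2}{1-\gamma^2}\cdot\frac{1+\epsilon\chi}2,\qquad\frac{\gamma^2}{1-\gamma^2}\geq\frac H8 .
\]
An estimate of $\Vmem$ within $g\epsilon H/16$ therefore determines $\chi$ within $g$.

\emph{The case $p<\infty$.} Let $L=1$ if $p\leq2$, and $L=\lfloor\sqrt H\rfloor$ otherwise. Let $\rho$ be the largest power of $1/2$ with $\rho\leq gL^2/(36H)$. Choose a rational $\kappa$ between one half of $\min\{1/L,\epsilon\rho^{-1/p}/4\}$ and this minimum itself. Since $\rho^{-1/p}\geq(H/L^2)^{1/p}$, both choices of $L$ give
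\begin{equation}
\label{eq:kappa}
\kappa L\geq\tfrac1{16}\min\{1,\epsilon H^{\alpha_p}\}.
\end{equation}

Build a round model with $\ell=3$, hubs $\{-L,\ldots,L\}$, initial hub $0$ and rewards $r(z)=(z+L)/(2L)$. There are $2/\rho$ types. One has $h=1$, one has $h=-1$, and the others have $h=0$. The inner states $(z,u)$ and $(z,e,b)$ carry out the test. The next hub is $z$ plus the score if $|z|<L$, and $z$ otherwise. At $(z,u)$ we have $R_\theta=1$. At $(z,e,b)$, equation~\eqref{eq:test} gives $R_\theta=1+\kappa bh\phi_e$. As $\kappa\leq1$ and $\kappa\rho^{1/p}\leq\epsilon/4$, the model is $(p,\epsilon)$-quiet.

Let $z_n$ be the hub in round $n$. Every sequence of round rules has $\E z_n\leq\rho\kappa\chi n$. Now let the rule that attains~\eqref{eq:cut} be used in every round. The walk moves with probability at most $\rho$, so
\[
\E z_{n+1}^2-\E z_n^2\leq\rho+2L\rho\kappa\leq3\rho .
\]
Hence $\Pr(|z_n|=L)\leq3\rho n/L^2$, and
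\[
\E z_n=\rho\kappa\chi\sum_{i<n}\Pr(|z_i|<L)\geq\rho\kappa\chi n\,(1-3\rho n/L^2).
\]

Let $I$ be an independent index with $\Pr(I=n)=(1-\gamma^3)\gamma^{3n}$. The utility equals $H/2+H\,\E z_I/(2L)$. The mean $\bar n\defn\E I=\gamma^3/(1-\gamma^3)$ lies in $[H/24,H]$, and $\E I^2=\bar n+2\bar n^2\leq3H\bar n$. With $B\defn H\rho\kappa\bar n/(2L)$, we obtain
\[
\chi-\frac g4\leq\chi-\frac{9\rho H}{L^2}\leq\frac{U-H/2}B\leq\chi .
\]
Since $\rho\geq gL^2/(72H)$, we have $B\geq g\kappa LH/3456$. By~\eqref{eq:kappa}, $B$ is at least an absolute constant times $\Phi_p$.

Apply Lemma~\ref{lem:ticket} with $\delta=\min\{1,gB/4\}$. The lift can be written down in polynomial time and has $\Drift_p\leq\epsilon$. For it, $(\Vmem-H/2)/B$ is within $g/2$ of $\chi$. An estimate of $\Vmem$ within $gB/2$ thus determines $\chi$ within $g$.

The last claim follows by evaluating the policy that the algorithm returns. \qed
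\end{proof}

The number of MDPs in this reduction depends on $p$, $H$ and $\epsilon$, but not on the graph. For finite $p$ it has to grow with $H$. Indeed, a uniform belief satisfies $\Drift_\infty\leq|\MDPs|^{1/p}\Drift_p$, so Theorem~\ref{the:expected} gives loss at most $4\epsilon|\MDPs|^{1/p}H$. The same inequality explains how the exponent can jump at $p=\infty$.

\subsection{Hardness for arbitrary lower bounds}

Theorem~\ref{the:memoryless} does not extend to policies with memory, as Theorem~\ref{the:block} shows. To limit all lower bounds, we need instances in which either a memoryless policy does well or even the Bayes-optimal policy does badly. We hide a clause from the agent, a device that goes back to Papadimitriou and Tsitsiklis~\cite{papadimitriou}, and spread its variables over $k$ steps.

\begin{lemma}
\label{lem:sat}
Fix $p<\infty$. Suppose we are given a 3-CNF formula with $n_v$ variables and $n_c$ clauses, integers $H\geq2$ and $1\leq k\leq H$, and $\epsilon\in(0,1]$. In time $2^{n_v/k}(n_v+n_c+H+1/\epsilon)^{O(1)}$, we can construct an instance with $\Drift_p\leq\epsilon$ and a number
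\[
\Gamma\geq c_pH\min\{1,\epsilon^pH/k\},
\]
where $c_p>0$ depends only on $p$ and $g$, such that:
\begin{enumerate}
\item if the formula is satisfiable, then $\Vmem\geq H-\Gamma/4$;
\item if the formula is $g$-far, then $\Vopt\leq H-3\Gamma/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide the variables into $k$ blocks of size at most $\lceil n_v/k\rceil$. The actions are the bit strings of that length, read as assignments to a block. Each clause is a type, and the remaining types are \emph{idle}. Choose $|\Theta|$ to be a power of two such that $\rho\defn n_c/|\Theta|$ lies in $(\rho_0/2,\rho_0]$, where
\[
\rho_0\defn\min\{(\epsilon/16)^p,\;gk/(8H)\}.
\]

There are two hubs. The initial hub, \emph{alive}, has reward $1$, and the hub \emph{dead} has reward $0$. Rounds have length $\ell=k+2$. A round begun at \emph{dead} follows a fixed path back to \emph{dead}. A round begun at \emph{alive} passes through positions $1,\ldots,k+1$, with a visible flag that is either \emph{open} or \emph{closed}. The flag at position $1$ is set by a fair coin, and a closed flag stays closed. At position $i\leq k$, an open flag closes exactly when the type is a clause and the action makes one of its literals in block $i$ true. After position $k+1$, the next hub is \emph{dead} if the flag is open and the type is a clause. Otherwise it is \emph{alive}.

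This model is quiet. On the dead path, $R_\theta=1$. At any other inner state, write $2d^\sigma_\theta(x)=1+u_\theta$, so that $R_\theta=(1+u_\theta)/(1+\E u_\theta)$. Idle types have $u_\theta=0$. Clause types have $u_\theta\in[-1,0]$ at open states and $u_\theta\in[0,1]$ at closed states. In both cases $R_\theta\leq2$, and
\[
\big(\E_\theta|R_\theta-1|^p\big)^{1/p}\leq\frac{2\rho^{1/p}}{1-\rho}\leq\frac\epsilon4 .
\]
Put $\Gamma\defn g\rho H^2/(768k)$, which satisfies the stated bound. Lift the model with $\delta=\min\{1,\Gamma/4\}$. Only the number of actions is exponential in $n_v/k$, which gives the construction time.

If the formula is satisfiable, playing a satisfying assignment in every round avoids death. So $U=H$, and the first claim follows from Lemma~\ref{lem:ticket}.

Suppose that the formula is $g$-far. Fix any policy, with arbitrary memory, and remove the restarts. Draw in advance the tickets $j_0,j_1,\ldots$, the coins that set the flags, and the random choices of the policy. These determine a \emph{null run}, in which every ticket is treated as idle. The null run is independent of $\mu$. In each of its open rounds $n$, the policy spells out a full assignment.

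Let $F_n$ be the event that $f_\mu(j_n)$ is a clause. Let $E_n\subseteq F_n$ be the event that round $n$ of the null run is open and that its assignment violates this clause. Given the null run, $f_\mu(j_n)$ is uniform, so $\Pr(E_n)\geq g\rho/2$. For $n'\neq n$, the two tickets coincide with probability $1/m$. Pairwise independence and $m\geq|\Theta|\geq1/\rho$ then give
\[
\Pr(F_n\cap F_{n'})\leq\rho^2+\rho/m\leq2\rho^2 .
\]

On the event $E_n\setminus\bigcup_{n'<n}F_{n'}$, the real run agrees with the null run up to the last inner state of round $n$, and then the agent dies. These events are disjoint for different $n$. Let $n_0\defn\lceil H/\ell\rceil$, so that $H/(3k)\leq n_0\leq2H/k$ and $n_0\rho\leq g/4$. The probability of death in the first $n_0$ rounds is at least
\[
\frac{n_0g\rho}2-n_0^2\rho^2\geq\frac{n_0g\rho}4\geq\frac{g\rho H}{12k}.
\]
These rounds end by time $3H$. Death therefore costs at least $\gamma^{3H}H\geq H/64$, and the utility is at most $H-\Gamma$. Restoring the restarts adds at most $\delta/2$, which proves the second claim. \qed
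\end{proof}

\begin{theorem}
\label{the:any}
\begin{enumerate}
\item Assume Gap-ETH. There are constants $c_1,c_2>0$ and $k_0$ such that the following holds for all fixed $H\geq k\geq k_0$ and $\epsilon\in(0,1]$. No algorithm with running time $O(N^{c_1k})$ computes a lower bound with slack $c_2\min\{H,\epsilon H^2/k\}$ on all instances with $\Drift_1\leq\epsilon$.
\item Assume $\mathrm P\neq\mathrm{NP}$, and fix $p<\infty$, $0\leq\alpha<1/p$ and $C>0$. With $H$ and $\epsilon$ part of the input, no polynomial-time algorithm computes a lower bound with slack $C\epsilon H^{1+\alpha}$ on all instances with $\Drift_p\leq\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sat}. A lower bound with slack $\Gamma/4$ is at least $H-\Gamma/2$ if the formula is satisfiable, and at most $H-3\Gamma/4$ if it is $g$-far. It therefore decides between the two cases.

For the first part, take $p=1$, and let $c_2$ be a quarter of the constant in the lemma. Set $c_1=c_0/2$ and $k_0=\max\{2,\lceil2/c_0\rceil\}$. The instance has size $N\leq2^{n_v/k}n_v^{O(1)}$. Constructing it and running the algorithm would take time $2^{c_0n_v/2}n_v^{O(1)}$, contrary to Gap-ETH.

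For the second part, fix an integer $b\geq1$ with $b(1-\alpha p)>\alpha$. Take $k=n_v$, $\epsilon=n_v^{-b}$ and $H=\lceil n_v^{1+bp}\rceil$. The construction takes polynomial time, and $\epsilon^pH/k\geq1$ gives $\Gamma\geq c_pH$. On the other hand, $\epsilon H^\alpha=O(n_v^{\alpha-b(1-\alpha p)})$ tends to zero. So $C\epsilon H^{1+\alpha}\leq\Gamma/4$ for large $n_v$. \qed
\end{proof}

\section{Discussion}

Under the $L^1$ hypothesis of~\cite{dim} on state posteriors, the quadratic dependence on the horizon cannot be removed efficiently, unless $\mathrm P=\mathrm{NP}$. Reweighting the MDPs as in~\cite{su} for polynomially many sweeps, or any other polynomial-time search over memoryless policies, improves the worst case by at most a constant factor. Memory does help, but under Gap-ETH dividing the slack by $k$ costs time $N^{\Theta(k)}$. This applies to every way of computing a lower bound, including point-based methods and tree search with bounds at the leaves.

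Under stronger norms, the worst-case ranking of MMBI and the expected MDP is the reverse of the one observed experimentally in~\cite{dim}. There is no conflict, since those experiments concern particular beliefs. There is also no need to choose. One can evaluate the MMBI policy and the two policies of Theorem~\ref{the:expected}, and keep the best. The resulting lower bound is never worse than that of MMBI, and it has slack $O(\Phi_p)$ for every $p$ with $\Drift_p\leq\epsilon$.

Our results have two limits. First, the hard instances control the posterior given the current state, and not the posterior given the whole history. We make no claim that Theorem~1 of~\cite{dim} is tight under its stronger hypothesis. Second, for $2<p<\infty$ we have determined the optimal exponent only for memoryless policies. For arbitrary polynomial-time lower bounds, Theorems~\ref{the:expected} and~\ref{the:any} place it between $1+1/p$ and $3/2$. An agent with memory may learn which MDP it faces while the walk of Theorem~\ref{the:memoryless} is still running, and it remains open whether such learning can be exploited efficiently in general.

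\begin{thebibliography}{19}

\bibitem{alon}
Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35(4) (2006)

\bibitem{arora}
Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)

\bibitem{azar}
Azar, M.G., Munos, R., Kappen, H.J.: Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91(3) (2013)

\bibitem{bagnell}
Bagnell, J.A., Kakade, S., Ng, A.Y., Schneider, J.: Policy search by dynamic programming. In: NIPS (2003)

\bibitem{buchholz}
Buchholz, P., Scheftelowitsch, D.: Computation of weighted sums of rewards for concurrent MDPs. Math. Methods Oper. Res. 89 (2019)

\bibitem{carter}
Carter, J.L., Wegman, M.N.: Universal classes of hash functions. J. Comput. Syst. Sci. 18(2) (1979)

\bibitem{chen}
Chen, F., Daskalakis, C., Golowich, N., Rakhlin, A.: Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920 (2024)

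\bibitem{dim}
Dimitrakakis, C.: Robust Bayesian reinforcement learning through tight lower bounds. arXiv:1106.3651 (2011)

\bibitem{dinur}
Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)

\bibitem{hastad}
H{\aa}stad, J.: Some optimal inapproximability results. J. ACM 48(4) (2001)

\bibitem{kakade}
Kakade, S., Langford, J.: Approximately optimal approximate reinforcement learning. In: ICML (2002)

\bibitem{lattimore}
Lattimore, T., Hutter, M.: PAC bounds for discounted MDPs. arXiv:1202.3890 (2012)

\bibitem{lusena}
Lusena, C., Goldsmith, J., Mundhenk, M.: Nonapproximability results for partially observable Markov decision processes. J. Artif. Intell. Res. 14 (2001)

\bibitem{manurangsi}
Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)

\bibitem{papadimitriou}
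Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of Markov decision processes. Math. Oper. Res. 12(3) (1987)

\bibitem{rohatgi}
Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., Foster, D.J.: Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465 (2025)

\bibitem{russo}
Russo, D.: Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684 (2020)

\bibitem{steimle}
Steimle, L.N., Kaufman, D.L., Denton, B.T.: Multi-model Markov decision processes. IISE Transactions 53(10) (2021)

\bibitem{su}
Su, X., Petrik, M.: Solving multi-model MDPs by coordinate ascent and dynamic programming. In: UAI (2023). arXiv:2407.06329

\end{thebibliography}

\end{document}
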